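# LEARNING IN EXTENSIVE-FORM GAMES: FINITE EXPERIMENTATION AND NASH EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Players who meet repeatedly in an extensive-form game see the path of play and little else. Learning can therefore come to rest at a self-confirming equilibrium that is not a Nash equilibrium (Fudenberg and Levine, 1993a; Fudenberg and Kreps, 1995). Fudenberg and Kreps (1994), hereafter FK, ask what more must be assumed to exclude this. Their main theorem (their Proposition 7.1) says that non-Nash strategy profiles are unstable if, among other things, the players experiment infinitely often and subject the data to two statistical tests. Their Proposition 8.1 makes the corresponding claim for outcomes. FK regard these assumptions as too demanding. In particular, a player who discounts the future cannot be expected to experiment forever, and one who stops may be left with wrong beliefs (Rothschild, 1974).

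This paper shows that, in generic games, finite experimentation is enough to exclude every non-Nash outcome with probability one. The starting point is a familiar observation: a Nash outcome needs off-path beliefs that are common and independent, but they need not be correct (compare Fudenberg and Levine, 1993a, and Aumann and Brandenburger, 1995). No finite sample guarantees that beliefs are nearly correct. But a finite sample that everyone sees does guarantee near agreement, even when the sample is misleading. Since a generic game has finitely many self-confirming outcomes, near agreement yields an exact conclusion.

We first work within FK's framework. We replace infinite experimentation by a condition that can be met with a bounded number of experiments, and we drop one of the two tests. Non-Nash outcomes of generic games are then unstable (Proposition 5.1). In any game, the probability of staying near a non-Nash profile is exponentially small in the required sample size (Proposition 5.2); FK's main theorem follows from the case of an infinite sample. We also show that FK's Proposition 8.1 is false as stated (Example 4.1). Proposition 5.1 includes a corrected version.

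We then dispense with both tests and with all upper and lower bounds on experimentation. The players are Bayesians with possibly different, possibly correlated priors, and they experiment when it pays to do so. In a generic game there is a threshold $\bar\delta<1$ such that, at any fixed discount factors above it, every non-Nash outcome is unstable and every Nash outcome is locally stable (Propositions 7.1 and 7.3). In an arbitrary game, if the priors have densities with respect to a common product measure that vary by a factor of at most $C$, only outcomes of $\epsilon$-Nash equilibria can persist, where

$$\epsilon=\sqrt{(1-\delta)\,C\ln C/2}.$$

This bound does not depend on the size of the game. For Lipschitz densities the order improves to $1-\delta$ (Proposition 7.2). Both orders are attained, so genericity cannot be dropped from the exact result (Example 7.1).

The closest work on optimal experimentation concerns steady states of large populations whose members have private histories. Fudenberg and Levine (1993b) show that these steady states approach Nash equilibria as lifetimes and then patience grow, and we borrow their idea that a patient player who has stopped experimenting must attach little value to information. Fudenberg and He (2026a) obtain Nash limits at any relative rates of patience and longevity, and Fudenberg and He (2026b) study which equilibria are selected. Those theorems give exact equilibrium in the limit as the discount factor tends to one. Here the common history gives it at a fixed discount factor. Kalai and Lehrer (1993) also fix the discount factor, but they assume that actual play is absolutely continuous with respect to beliefs, and their conclusion concerns equilibria of the repeated game. We make no such assumption. Like FK, we ask where play can settle, and we do not claim that it must settle.

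## 2. Preliminaries

### 2.1. The stage game

The same $I$ players play a finite extensive-form game of perfect recall at dates $t=1,2,\ldots$. Nature moves first, choosing an initial node according to a known distribution whose smallest probability is $\phi_0>0$. The sets of terminal nodes, information sets and actions are $Z$, $H$ and $A$. Superscripts $i$ and $-i$ refer to player $i$ and to his rivals. Node $x$ lies in information set $h(x)$, the action sets $A(h)$ are disjoint, and $(x,a)$ is the node reached by taking $a$ at $x$. No path contains more than $L$ actions. Payoffs $u^i(z)$ are normalized to lie in $[0,1]$.

For $h\in H^i$, let $\Phi(h)$ consist of $h$ and the information sets of $i$ that precede it. Let $a_p(h)$ be the last action of $i$ before $h$, with $a_p(h)=\emptyset$ if there is none.

Player $i$'s pure strategies form the set $S^i$. A profile $\pi\in\Pi$ of behavior strategies induces a distribution $\rho(\pi)$ on $Z$, and distributions of this form are called *outcomes*. The information sets reached with positive probability form the *path* $\bar H(\pi)$. We extend $u^i$ to outcomes and profiles by taking expectations. Throughout, $\|\cdot\|$ is the sup norm and $d$ is total variation distance.

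### 2.2. Histories

Everyone observes the terminal node of each round, so the history at date $t$ is $\zeta_t=(z_1,\ldots,z_{t-1})$. We write $\kappa_t(\cdot)$ for the number of occurrences of a node, information set or action in $\zeta_t$, with $\kappa_t(\emptyset)=t-1$, and $\kappa_\infty$ for its limit. The empirical distribution on $Z$ is $e_t(z)=\kappa_t(z)/(t-1)$. The *empirical profile* is $f_t(a)=\kappa_t(a)/\kappa_t(h)$ for $a\in A(h)$, taken to be uniform if $h$ has not been visited.

### 2.3. Behavior rules and beliefs rules

At each history, player $i$'s behavior rule gives a strategy $\hat\pi^i_t$, and his beliefs rule gives a probability measure $\gamma^i_t$ on $\Pi^{-i}$. We put $u^i(\pi^i,\gamma)=\int u^i(\pi^i,\pi^{-i})\,\gamma(\mathrm d\pi^{-i})$. Convergence of beliefs means weak convergence. The behavior rules induce a law $\mathbf P$ on infinite histories.

### 2.4. Review from Fudenberg and Kreps (1994)

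A player may run *statistical tests* which, as a function of the history, can lead him to reject for good the hypothesis that play is settling down. Conditions on his rules apply only while he has not rejected. An infinite history *passes* if nobody ever rejects. A *model* specifies rules and tests for all players.

Player $i$ uses an *own-action-independence test* with constants $\eta\in(0,1]$ and $n_0\ge1$ if he rejects unless

$$\kappa_t(x,a)\,\kappa_t(h)\ \ge\ \eta\,\kappa_t(x)\,\kappa_t(a) \tag{2.1}$$

whenever $x\in h\in H^i$, $a\in A(h)$ and $\kappa_t(x)\ge n_0$. (FK use thresholds $\eta_{\kappa_t(x)}$ with $\liminf\eta_n>0$, which supplies such constants.) FK also require an *arc-frequency test*: with high enough probability under $\gamma^i_t$, the inequalities $\kappa_t(x,a)\ge\eta_{\kappa_t(x)}\kappa_t(x)\pi(a)$ must hold at the rivals' nodes.

For $h\in H^{-i}$ let

$$D^i_t(h)=\int d\big(\pi(h),f_t(h)\big)\,\gamma^i_t(\mathrm d\pi^{-i}).$$

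Beliefs are *asymptotically empirical* if $D^i_t(h)\to0$ whenever $\liminf\kappa_t(h)/t>0$. They are *strongly* so if this holds whenever $\kappa_\infty(h)=\infty$.

Behavior is *asymptotically myopic* if it has the following form. At each of his information sets, independently, the player draws an action from a nonexperimental strategy $\check\pi^i_t$ and, with some probability, replaces it by an experiment. For a fixed sequence $\epsilon_t\to0$,

$$u^i(\check\pi^i_t,\gamma^i_t)\ge\max_{s\in S^i}u^i(s,\gamma^i_t)-\epsilon_t .$$

Experiments are limited by a nondecreasing sequence $b_k$ with $b_k/k\to0$. Under *calendar-time limitations*, an experiment $a\in A(h)$ must satisfy $\kappa_t(a)\le b_t$. Under the stricter *experience-time limitations*, it must satisfy $\kappa_t(a)\le b_{\kappa_t(h)}$. After a rejection we set $\check\pi^i_t=\hat\pi^i_t$.

FK's lower bound on experimentation is the *MME condition*. There are $\beta>0$, nondecreasing nonnegative integers $\nu_k\to\infty$ with $\nu_k/k\to0$, and positive numbers $\omega_k\downarrow0$, with the following property. Suppose that $h\in H^i$ and

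(i) $\kappa_t(h')\ge\omega_{\kappa_t(a_p(h'))}\,\kappa_t(a_p(h'))$ for every $h'\in\Phi(h)$, and

(ii) some $a\in A(h)$ is *undertried*, meaning $\kappa_t(a)<\nu_{\kappa_t(h)}$.

Then $\hat\pi^i_t(h)$ gives probability at least $\beta$ to the undertried actions.

**Definitions.** *Fix a class of models.*

*(a) A profile $\pi_*$ is **unstable** if there is $\epsilon>0$ such that, in every model of the class,*
$$\mathbf P\big(\text{the history passes and }\|\check\pi_t-\pi_*\|<\epsilon\text{ for all }t\big)=0.$$

*(b) An outcome $\rho_*$ is **unstable** if there is $\epsilon>0$ such that, in every model of the class,*
$$\mathbf P\big(\text{the history passes and }\|\rho(\check\pi_t)-\rho_*\|<\epsilon\text{ for all large }t\big)=0.$$

*(c) A profile $\pi_*$ and its outcome are **locally stable** if, in some model of the class, there is positive probability that the history passes and $\check\pi_t\to\pi_*$.*

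Part (b) is somewhat more demanding than FK's definition, which has "for all $t$."

Finally, $\pi_*$ is a *self-confirming equilibrium* if each $\pi^i_*$ is a best response to beliefs concentrated on profiles that agree with $\pi_*$ on $\bar H(\pi_*)$.

## 3. Outcomes and their Nash gaps

The *Nash gap* of an outcome is

$$\Delta(\rho_*)=\min_{\pi:\ \rho(\pi)=\rho_*}\ \max_i\ \max_{s\in S^i}\big[u^i(s,\pi^{-i})-u^i(\rho_*)\big].$$

It is zero exactly when $\rho_*$ is a Nash outcome. Call the game *generic* if it has finitely many self-confirming outcomes. We collect four preliminary facts, the second of which justifies this term.

**Lemma 3.1.** *Let $\rho_*=\rho(\pi_*)$. A profile has outcome $\rho_*$ if and only if it agrees with $\pi_*$ on $\bar H(\pi_*)$. If $e\to\rho_*$ along a sequence of histories whose lengths diverge, then $\kappa(h)\to\infty$ and $f(h)\to\pi_*(h)$ for all $h\in\bar H(\pi_*)$.*

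*Proof.* On the path, $\pi_*(a)$ is the $\rho_*$-probability of passing through $a$, divided by the positive $\rho_*$-probability of passing through $h$. The same formula gives $f$ from $e$. Play off the path does not affect the outcome. ∎

**Lemma 3.2.** *For a given tree and distribution of Nature's move, the game is generic for Lebesgue-almost all payoffs.*

*Proof.* A finite tree with perfect recall has finitely many Nash outcomes for almost all payoffs (Kreps and Wilson, 1982; Govindan and Wilson, 2001). Given a self-confirming equilibrium, delete every node that it reaches with probability zero. Deviations within the pruned tree stay where beliefs are correct, so the outcome is a Nash outcome of the pruned game. There are finitely many pruned trees, and the cited result applies to each. ∎

**Lemma 3.3.** *Let $\bar\rho_t$ be the average of $\rho(\check\pi_\tau)$ over $\tau<t$. Under calendar-time limitations, $e_t-\bar\rho_t\to0$ almost surely. If $\check\pi=\hat\pi$, then*
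$$\mathbf P(\|e_t-\bar\rho_t\|\ge\epsilon)\le2|Z|\exp(-(t-1)\epsilon^2/2).$$

*Proof.* The terminal node determined by the nonexperimental draws at date $\tau$ has conditional law $\rho(\check\pi_\tau)$. Azuma's inequality gives the displayed bound for the empirical distribution of these nodes, and the bound is summable. These nodes differ from the actual ones in at most $|A|(b_t+1)=o(t)$ of the first $t$ rounds. ∎

Our local stability results use the device of vanishing optimization errors from Fudenberg and Kreps (1993); see also Esponda and Pouzo (2016). A *script* is a fixed sequence of profiles. Given beliefs rules and an objective for each player, the *loss* from a strategy is the amount by which it falls short of the maximum.

**Lemma 3.4.** *Suppose that, when a script is played, every player's loss from following it tends to zero on an event $E$ of positive probability. Then there are $\epsilon_t\to0$ and behavior rules with losses at most $\epsilon_t$ at all histories, under which, with positive probability, the script is followed forever and $E$ occurs.*

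*Proof.* By Egorov's theorem, the losses are bounded by some sequence $\epsilon_t\to0$ on a subset of $E$ of positive probability. Let each player follow the script when his loss is at most $\epsilon_t$, and optimize otherwise. The resulting law agrees with that of the script on the histories where no loss ever exceeds $\epsilon_t$. ∎

## 4. Reaching relevant information sets often enough

### 4.1. MME and outcomes

FK's Proposition 8.1 asserts that non-Nash outcomes are unstable given strong asymptotic empiricism, asymptotic myopia with calendar-time limitations, MME, and both tests. The following counterexample indicates the form that a lower bound on experimentation should take.

*Example 4.1.* Players 2 and 3 have constant payoffs. Player 1 chooses Out, which pays him $2/3$, or In. After In, player 2 publicly chooses $c\in\{\text{Left},\text{Right}\}$. Player 1 then chooses stop or go at a singleton information set $h_c$. After go, he chooses stop or go again at a singleton $h'_c$. Stopping pays him $0$. After the second go there is a subgame in which all three players simultaneously choose heads or tails, and player 1 gets $0$ if all three match and $1$ otherwise.

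Against independent play, player 1 can get at least $3/4$ in either subgame. So Out is not a Nash outcome.

At information sets visited more than $|Z|$ times, let beliefs be the point mass at $f_t$. At the others, each player believes that either all rivals take their first action or all take their second, with equal probability. These beliefs are strongly asymptotically empirical. As long as each subgame has been visited at most $|Z|$ times, player 1 values In at no more than $1/2$, so every strategy that begins with Out is myopically optimal.

Put $\omega_k=(k+1)^{-1/2}$ and $b_k=|Z|+\lceil\sqrt k\rceil$. Call $c$ *rare* at date $t$ if $\kappa_t(c)<\omega_{\kappa_t(\text{In})}\kappa_t(\text{In})$. Player 1's nonexperimental strategy always begins with Out. The first $|Z|$ rounds consist of experiments that visit each terminal node once. After that:

- Player 1 experiments with In at the dates that are perfect squares.
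- Player 2 repeats one action until the other is rare, and then switches. Since $k\omega_k\to\infty$, she switches infinitely often.
- If $c$ is rare, player 1 plans go at $h_c$ and stop at $h'_c$. Otherwise he plans stop at $h_c$ and the less tried action at $h'_c$.

Neither subgame is reached again. But go is taken at $h_c$ each time player 2 switches to $c$. Hence each of the six actions In, Out, Left, Right, go at $h_{\text{Left}}$ and go at $h_{\text{Right}}$ is taken infinitely often. For such an action $a$, let $n_a(k)$ be its count in the first $k$ visits to its information set. Put $\nu_k=0$ for $k\le|Z|$, and $\nu_k=\min\{\lfloor\sqrt k\rfloor,\min_a n_a(k)\}$ otherwise.

MME holds along this history. None of the six actions, and no action in a subgame, is ever undertried. If $c$ is rare, condition (i) fails at both $h_c$ and $h'_c$. If it is not, player 1's plan at each of these sets is an undertried action whenever there is one. Off this history, let the players take an undertried action where there is one, and otherwise respond myopically.

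Both tests are passed with $\eta_n=0$ for $n\le|Z|$ and $\eta_n=1/2$ thereafter, because every node visited more than $|Z|$ times is a singleton information set at which beliefs equal $f_t$. Thus all of FK's hypotheses hold, and yet with probability one the history passes and $\rho(\check\pi_t)$ is Out at every date.

The difficulty in FK's argument is that it applies their Lemma 5.1, which needs a limit inferior over all dates, along a subsequence. Their theorem on profiles is not affected.

### 4.2. The finite experimentation condition

Say that $h\in H^i$ is *$\theta$-accessible* at date $t$ if $\kappa_t(h')\ge\theta\,\kappa_t(a_p(h'))$ for every $h'\in\Phi(h)$.

**Definition.** *Let $\theta\in(0,1]$ and $M\in\mathbb N\cup\{\infty\}$. Player $i$ satisfies **FE$(M,\theta)$** if, almost surely on passing histories, he takes every action at least $M$ times at each $h\in H^i$ that is $\theta$-accessible at infinitely many dates. He satisfies **weak FE$(M,\theta)$** if this is required only when $h$ is $\theta$-accessible at all large dates.*

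**Proposition 4.1.** *(a) MME implies weak FE$(\infty,\theta)$ for every $\theta$.*

*(b) Let $M$ be finite, and fix experience-time limitations with $b_k\to\infty$. There is a way of experimenting that respects these limitations, satisfies FE$(M,\theta)$ on every history, and uses a total number of experiments that is bounded uniformly over histories.*

*Proof.* Part (a) is essentially FK's Lemma 5.1. Let $h$ be $\theta$-accessible at all large dates. By induction along $\Phi(h)$, we may assume that $\kappa_\infty(a_p(h'))=\infty$ for all $h'\in\Phi(h)$. Then $h$ is visited infinitely often, and (i) eventually holds. If some action at $h$ were taken finitely often, (ii) would eventually hold too. By the strong law for martingales, a fraction at least $\beta-o(1)$ of the visits would then go to undertried actions. But at most $|A|\nu_k=o(k)$ of the first $k$ visits can do so.

For (b), let $R(m)=\min\{k:b_k\ge m\}+|A|m$. Define quotas $M_L=M$ and $M_j=\lceil R(M_{j+1})/\theta\rceil$ for $j<L$; all are at least $M$. At an information set $h$ with $|\Phi(h)|=j$, experiment with an action satisfying $\kappa_t(a)<M_j$ and $\kappa_t(a)\le b_{\kappa_t(h)}$ whenever one exists. This uses at most $|A|M_1$ experiments, and it fills every quota at $h$ within $R(M_j)$ visits.

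Suppose that $h$ is $\theta$-accessible infinitely often, and list $\Phi(h)$ in order as $h_1,h_2,\ldots$. Then $h_1$ is visited infinitely often, so its quotas are filled. If the quotas at $h_j$ are filled, then $\kappa_\infty(h_{j+1})\ge\theta M_j\ge R(M_{j+1})$, so those at $h_{j+1}$ are filled as well. ∎

### 4.3. The consequences of finite experimentation

**Definition.** *Let $r\in(0,1]$ and $N\in\mathbb N\cup\{\infty\}$. Player $i$'s beliefs are **$(N,r)$-empirical** if, on every passing history, $\limsup_tD^i_t(h)\le r$ for each $h\in H^{-i}$ with $\kappa_\infty(h)\ge N$.*

Strongly asymptotically empirical beliefs are $(\infty,r)$-empirical for every $r$. By Lemma 6.1 below, the Bayesian beliefs of Section 6 are $(N,r)$-empirical for a finite $N$ depending on $r$.

**Definition.** *A model belongs to the class $\mathcal F(r)$ if, for some $N$, $\eta$ and $n_0$, every player has $(N,r)$-empirical beliefs, is asymptotically myopic with calendar-time limitations, uses the test (2.1), and satisfies FE$(M,\theta)$ with*
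$$\theta=\tfrac12\phi_0(\eta r)^L,\qquad M=\lceil\max\{N,n_0\}/\theta\rceil .$$
*The larger class $\mathcal F_w(r)$ is defined in the same way with weak FE.*

Note that $M$ is finite whenever $N$ is. Call a passing history *regular* if the requirement of FE (or weak FE) holds on it, each initial node has the correct limiting frequency, and $e_t-\bar\rho_t\to0$. Almost every passing history is regular.

**Lemma 4.1.** *Fix a regular history of a model in $\mathcal F(r)$, a player $i$, a node $x$, and an infinite set of dates $\mathcal T$. Suppose that every action $a\in A(h)$ of a rival on the path to $x$ for which $\kappa_\infty(h)\ge N$ satisfies $f_t(a)\ge r$ for all large $t\in\mathcal T$. Then $\kappa_\infty(x)\ge N$. If $\mathcal T$ contains all large dates, the same holds in $\mathcal F_w(r)$.*

*Proof.* Let $x_0,\ldots,x_m=x$ be the path. Let $a_j$ be the last action of $i$ before $x_j$, or $\emptyset$ if there is none, and put $\theta_j=\frac12\phi_0(\eta r)^j\ge\theta$. We show by induction that

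$$\kappa_\infty(a_j)\ge M\quad\text{and}\quad\kappa_t(x_j)\ge\theta_j\,\kappa_t(a_j)\ \text{ for all large }t\in\mathcal T. \tag{4.1}$$

This implies $\kappa_\infty(x_j)\ge\max\{N,n_0\}$, and so proves the lemma.

For $j=0$, (4.1) follows from regularity. Suppose that it holds up to $j$. Write $h=h(x_j)$ and $x_{j+1}=(x_j,a)$. Then $\kappa_\infty(h)\ge N$, and (2.1) applies at $x_j$ at all large dates.

If $h$ belongs to a rival, then $a_{j+1}=a_j$, and the rival's test gives
$$\kappa_t(x_{j+1})\ge\eta f_t(a)\kappa_t(x_j)\ge\eta r\theta_j\,\kappa_t(a_j)$$
for large $t\in\mathcal T$.

If $h\in H^i$, then $a_{j+1}=a$. By perfect recall, each $h'\in\Phi(h)$ contains some $x_l$ with $l\le j$, and $a_p(h')=a_l$. So $h$ is $\theta$-accessible at all large $t\in\mathcal T$, whence $\kappa_\infty(a)\ge M$. Perfect recall also gives $\kappa_t(h)\le\kappa_t(a_j)$. Thus $i$'s own test yields
$$\kappa_t(x_{j+1})\ge\eta\,\kappa_t(a)\,\frac{\kappa_t(x_j)}{\kappa_t(h)}\ge\eta\theta_j\,\kappa_t(a).$$

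In both cases (4.1) holds for $j+1$. ∎

## 5. Stability with finitely many experiments

**Proposition 5.1.** *(a) In any game, every outcome with $\Delta(\rho_*)>4|A|r$ is unstable for $\mathcal F(r)$.*

*(b) In a generic game there is $r>0$ such that every non-Nash outcome is unstable for the models in $\mathcal F(r)$ whose beliefs are asymptotically empirical.*

*Proof.* We first show that on any regular history, for each $i$,

$$\limsup_t\ \max_{\pi^i}\big|u^i(\pi^i,\gamma^i_t)-u^i(\pi^i,f_t^{-i})\big|\le2|A|r. \tag{5.1}$$

Call a node *open* at $t$ if each action of a rival on the path to it has $f_t(a)\ge r$. For large $t$, every node open at $t$ is open at infinitely many dates. By Lemma 4.1, such a node has $\kappa_\infty\ge N$.

Couple play under $(\pi^i,f^{-i}_t)$ and under $(\pi^i,\pi^{-i})$, using the same draws for $i$ and an optimal coupling at each $h\in H^{-i}$. Except with probability at most $|A|r$, no draw from $f^{-i}_t$ is an action with $f_t(a)<r$, and then the first play visits only open nodes. Hence the two plays differ with probability at most

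$$|A|r+\sum_{h\in H^{-i}:\ \kappa_\infty(h)\ge N}d\big(\pi(h),f_t(h)\big).$$

Integrating with respect to $\gamma^i_t$ and using $|H|\le|A|$ gives (5.1).

Now suppose that $\rho_*=\rho(\pi_*)$ is not unstable. For each $n$ there are a model and a regular history on which $\|\rho(\check\pi_t)-\rho_*\|<1/n$ for all large $t$. On this history $\limsup\|e_t-\rho_*\|\le1/n$. Choose a date $t_n\ge n$ so late that $\rho(\check\pi_{t_n})$ and $e_{t_n}$ are within $2/n$ of $\rho_*$, that $\epsilon_{t_n}\le1/n$, and that the maximum in (5.1) is at most $2|A|r+1/n$ for every $i$.

Along a subsequence, $f_{t_n}\to f$ and $\check\pi_{t_n}\to\pi$. By Lemma 3.1, both limits agree with $\pi_*$ on its path. Asymptotic myopia therefore gives, for all $i$ and $s\in S^i$,

$$u^i(s,f^{-i})\le u^i(\pi^i,f^{-i})+4|A|r=u^i(\rho_*)+4|A|r .$$

Since $\rho(f)=\rho_*$, this proves (a).

For (b), when $n$ is large, each $h\in\bar H(\pi_*)$ has $\liminf\kappa_t(h)/t>0$ on the $n$th history. So we may also require $D^i_{t_n}(h)\le1/n$ at these information sets. Any limit point of $\gamma^i_{t_n}$ is then concentrated on profiles that agree with $\pi_*$ on its path, and $\pi^i$ is a best response to it. Hence $\rho_*$ is self-confirming. Choose $r$ so that $4|A|r$ is below every positive Nash gap among the finitely many self-confirming outcomes. Then (a) forces $\Delta(\rho_*)=0$. ∎

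Part (a) also repairs FK's Proposition 8.1 for all games. If MME is replaced there by FE$(\infty,\theta)$ for every $\theta$, the models belong to $\mathcal F(r)$ for every $r$, and so all non-Nash outcomes are unstable.

Profiles differ from outcomes in that the accuracy of the sample now matters.

**Proposition 5.2.** *For every non-Nash profile $\pi_*$ there is $\epsilon>0$ with the following property. Take any model in $\mathcal F_w(\epsilon)$ that has experience-time limitations with $|A|(b_k+1)\le\epsilon k$ for all integers $k\ge N$. Then*

$$\mathbf P\big(\text{the history passes and }\|\check\pi_t-\pi_*\|<\epsilon\text{ for all }t\big)\le2|A|\sum_{k\ge N}\exp(-k\epsilon^2/2). \tag{5.2}$$

*If $N=\infty$, the inequality on $b_k$ is vacuous and the probability is zero.*

*Proof.* Let player $i$ gain $G>0$ by deviating from $\pi_*$ to $s$. Choose $\epsilon$ so that $7|A|^2\epsilon<G$ and every positive $\pi_*(a)$ is at least $4\epsilon$.

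Fix $a\in A(h)$. Given the past, the nonexperimental draw at $h$ is independent of whether $h$ is reached. So the sum $X_k$ of $\mathbf 1\{\text{the draw is }a\}-\check\pi_t(a)$ over the first $k$ visits to $h$, stopped if the visits cease, is a martingale. By Azuma's inequality, outside an event whose probability is at most the right side of (5.2), we have $|X_k|<\epsilon k$ for all $a$ and all $k\ge N$. At most $|A|(b_k+1)$ of the first $k$ visits are experiments. On what remains of the event in (5.2), therefore,

$$\|f_t(h)-\pi_*(h)\|\le3\epsilon\quad\text{for all large }t,\text{ whenever }\kappa_\infty(h)\ge N. \tag{5.3}$$

If $N=\infty$, then (5.3) holds almost surely on the event in (5.2), by the Borel–Cantelli lemma and $b_k/k\to0$.

It suffices to show that no regular history in that event satisfies (5.3). If one did, Lemma 4.1 with $r=\epsilon$ would give $\kappa_\infty(x)\ge N$ for every node $x$ that $i$ can reach against $\pi_*^{-i}$. At each rival information set containing such a node, for large $t$,

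$$\int d\big(\pi(h),\pi_*(h)\big)\,\mathrm d\gamma^i_t\le D^i_t(h)+\tfrac32|A|\epsilon\le3|A|\epsilon .$$

Coupling as before gives $|u^i(\pi^i,\gamma^i_t)-u^i(\pi^i,\pi_*^{-i})|\le3|A|^2\epsilon$ for every $\pi^i$. Also $|u^i(\check\pi^i_t,\pi_*^{-i})-u^i(\pi_*)|\le|A|\epsilon$. Asymptotic myopia now implies $G\le7|A|^2\epsilon+\epsilon_t$ for all large $t$, a contradiction. ∎

By Proposition 4.1(a), the case $N=\infty$ contains FK's Proposition 7.1, and shows that its arc-frequency test is unnecessary.

The converse below shows that stopping experimentation need not make the tests fail.

**Proposition 5.3.** *For every Nash profile $\pi_*$ and every $r$, there is a model in $\mathcal F(r)$, with finite $M$ and strongly asymptotically empirical beliefs, in which with positive probability the history passes and exactly $\pi_*$ is played from a fixed date on.*

*Proof.* Take a completely mixed $\pi'$ with $d(\pi'(h),\pi_*(h))\le r/2$ for all $h$. The script is $\pi'$ for $T$ rounds and $\pi_*$ thereafter. Let $p>0$ be a lower bound for the probability of every node under $\pi'$ and for every positive $\pi_*(a)$. Put $\eta=p/2$ and $N=1$.

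Let $E_1$ be the event that $\kappa_t(x,a)\ge\eta\kappa_t(x)$ whenever $\kappa_t(x)\ge n_0$ and either $\pi_*(a)>0$ or $t\le T+1$. At each visit concerned, $a$ has probability at least $p$. By Azuma's inequality we can choose $n_0$, independently of $T$, so that $E_1$ has probability at least $3/4$. This determines $M$.

Let $E_2$ be the event that at date $T+1$ every node has been visited at least $\eta T$ times and $d(f_{T+1}(h),\pi_*(h))\le r$ for all $h$. Choose $T\ge M/\eta$ so that $E_2$ has probability at least $3/4$.

Let the players reject if (2.1) or $E_2$ fails. Then FE$(M,\theta)$ holds on all passing histories. Under the script, histories in $E_1\cap E_2$ pass. In the cases covered by $E_1$, this is because $\kappa_t(a)\le\kappa_t(h)$. In the remaining case, $\kappa_t(x,a)\ge\eta T\ge\eta\kappa_t(a)$ and $\kappa_t(h)\ge\kappa_t(x)$.

Let beliefs at $h$ be the point mass at $\pi_*(h)$ if $\kappa_t(h)\le T$ and $d(f_t(h),\pi_*(h))\le r$, and the point mass at $f_t(h)$ otherwise. They are $(1,r)$-empirical and strongly asymptotically empirical. Under the script they converge to $\pi_*$ almost surely on $E_2$, so the myopic losses vanish. Apply Lemma 3.4 to $E_1\cap E_2$. ∎

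## 6. Optimal experimentation

So far experimentation has been imposed, and "unstable" has allowed for the possibility that a test fails. From now on there are no tests, and $\check\pi=\hat\pi$. Instability thus means that actual behavior moves away from the outcome in question.

### 6.1. Priors and values

Each player believes that he faces a fixed, unknown profile, and updates by Bayes' rule:

$$\gamma^i_t(\mathrm d\pi^{-i})\ \propto\ \prod_{a\in A^{-i}}\pi(a)^{\kappa_t(a)}\ \gamma^i_1(\mathrm d\pi^{-i}).$$

We assume that $\gamma^i_1$ has a density $g^i$, bounded above and away from zero, with respect to a product $\lambda^i=\bigotimes_{h\in H^{-i}}\lambda^i_h$ of full-support probability measures. Put

$$C=\max_i\ (\sup g^i/\inf g^i).$$

The measures $\lambda^i_h$ may differ across players, and $g^i$ may correlate different rivals. Taking the $\lambda_h^i$ to be Dirichlet gives the prior condition of Fudenberg and He (2026b).

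Player $i$ has discount factor $\delta^i\in[0,1)$. Given beliefs $\gamma$, let $V^i(\gamma)$ be the supremum over policies of his expectation of $(1-\delta^i)\sum_{k\ge0}(\delta^i)^ku^i(z_{k+1})$. Let $Q^i(\pi^i,\gamma)$ be the supremum over policies that begin with $\pi^i$. Then $V^i=\max_{\pi^i}Q^i$, and

$$Q^i(\pi^i,\gamma)=(1-\delta^i)u^i(\pi^i,\gamma)+\delta^i\,\mathbf E\,V^i(\gamma|z), \tag{6.1}$$

where $\gamma|z$ is the posterior after one more round. By coupling, the payoff of every policy is Lipschitz in $\pi^{-i}$, with constant $1/(1-\delta^i)$ in the metric $\sum_hd$. It is likewise Lipschitz in the first-round strategy. Hence $V^i$ and $Q^i$ are continuous.

**Definition.** *Behavior is **asymptotically optimal** if, for some $\epsilon_t\to0$, we have $Q^i(\hat\pi^i_t,\gamma^i_t)\ge V^i(\gamma^i_t)-\epsilon_t$ for all players and histories. For given priors and discount factors, $\mathcal B$ is the class of such models.*

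Exact optimizers belong to $\mathcal B$. When $\delta^i=0$, the condition is asymptotic myopia without experiments.

### 6.2. Limits of posteriors

The concentration step in the next lemma is a form of the uniform consistency theorem of Diaconis and Freedman (1990).

**Lemma 6.1.** *Every sequence of finite histories has a subsequence along which:*

*(a) the empirical profiles converge to some $f$, and at each $h$ either the action counts are constant or $\kappa(h)\to\infty$;*

*(b) the Bayesian update of $\lambda^i$ converges to a product $\lambda^i_*$, whose factor at $h$ is the point mass at $f(h)$ if $\kappa(h)\to\infty$, and is otherwise the update of $\lambda^i_h$ by the constant counts;*

*(c) player $i$'s posterior converges to some $\gamma^i_*$ with $c\lambda^i_*\le\gamma^i_*\le Cc\lambda^i_*$ for some $c\in[1/C,1]$.*

*In particular, $f^{-i}$ lies in the support of $\gamma^i_*$ for every $i$.*

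*Proof.* Part (a) follows from compactness. Updating preserves products, so for (b) we need only consider an $h$ whose count $k$ diverges, with empirical frequencies $f_n\to f(h)$. Fix $r>0$. Choose a closed ball $U$ in the simplex on which $p(a)>\exp(-r^2)f(a)$ for all $a\in A(h)$. For large $n$ we have $p(a)\ge\exp(-r^2)f_n(a)$ on $U$, so the likelihood there is at least $\exp(-kr^2)$ times its maximum. By Pinsker's inequality, it is at most $\exp(-2kr^2)$ times its maximum where $d(p,f_n)\ge r$. The latter set therefore has posterior mass at most $\exp(-kr^2)/\lambda^i_h(U)$, which tends to zero.

The inequalities in (c) hold at each finite history, because both measures are multiplied by the same likelihood. They survive passage to a subsequential limit. Finally, a full-support measure keeps full support after finitely many observations. So $f^{-i}$ is in the support of $\lambda^i_*$, and hence of $\gamma^i_*$. ∎

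### 6.3. Rest points

Call an outcome $\rho_*$ a *rest point* if there are finite histories of diverging length, with empirical distributions $e_n$ and posteriors $\gamma^i_n$, and profiles $\pi_n$, such that

$$e_n\to\rho_*,\qquad\rho(\pi_n)\to\rho_*,\qquad V^i(\gamma^i_n)-Q^i(\pi^i_n,\gamma^i_n)\to0\ \text{ for all }i.$$

**Lemma 6.2.** *An outcome $\rho_*$ that is not a rest point is unstable for $\mathcal B$. Moreover, there is $\epsilon>0$ such that in each model, for all large $t$,*

$$\mathbf P\big(\|\rho(\hat\pi_\tau)-\rho_*\|<\epsilon\text{ for all }\tau\in[\epsilon t,t]\big)\le2|Z|\exp(-(t-1)\epsilon^2/2). \tag{6.2}$$

*Proof.* Since $\rho_*$ is not a rest point, there is $\epsilon\in(0,1)$ with the following property: at every sufficiently long history, if all losses from $\pi$ are at most $\epsilon$ and $\|\rho(\pi)-\rho_*\|<\epsilon$, then $\|e_t-\rho_*\|>4\epsilon$. On the event in (6.2), this applies to $\hat\pi_t$ for large $t$, while $\|\bar\rho_t-\rho_*\|\le3\epsilon$. Lemma 3.3 gives (6.2). A history on which $\rho(\hat\pi_\tau)$ eventually stays within $\epsilon$ of $\rho_*$ belongs to the event in (6.2) for all large $t$. Such histories therefore have probability zero. ∎

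The next argument is of a kind familiar from single-agent learning (Easley and Kiefer, 1988).

**Lemma 6.3.** *Let $\rho_*=\rho(\pi_*)$ be a rest point, and apply Lemma 6.1 to its defining sequence. Then $\gamma^i_*$ is concentrated on profiles that agree with $\pi_*$ on its path, and $V^i(\gamma^i_*)=u^i(\rho_*)$. In particular, $\rho_*$ is self-confirming.*

*Proof.* The first claim follows from Lemmas 3.1 and 6.1. We may assume that $\pi_n\to\pi$. Then $\rho(\pi)=\rho_*$ and, by continuity, $V^i(\gamma^i_*)=Q^i(\pi^i,\gamma^i_*)$. Against every profile in the support of $\gamma^i_*$, the strategy $\pi^i$ yields the same outcome $\rho_*$, so playing it leaves beliefs unchanged. By (6.1),
$$V^i(\gamma^i_*)=(1-\delta^i)u^i(\rho_*)+\delta^iV^i(\gamma^i_*),$$
which is the second claim. The last follows because $u^i(s,\gamma^i_*)\le V^i(\gamma^i_*)$ for all $s$. ∎

## 7. Stability without statistical tests

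Throughout this section, $\delta=\min_i\delta^i$.

**Proposition 7.1.** *Fix the game and the priors.*

*(a) For every neighborhood of the set of Nash outcomes there is $\bar\delta<1$ such that, if $\delta\ge\bar\delta$, every outcome outside the neighborhood is unstable for $\mathcal B$.*

*(b) If the game is generic, there is $\bar\delta<1$ such that, if $\delta\ge\bar\delta$, every non-Nash outcome is unstable for $\mathcal B$.*

*In both cases the exponential bound (6.2) holds.*

*Proof.* Take vectors of discount factors with $\delta_k\to1$, and corresponding rest points $\rho_k\to\rho_*$. We claim that $\rho_*$ is a Nash outcome. Given Lemma 6.2, the claim implies (a) by compactness. It also implies (b), because in a generic game all rest points lie in a single finite set, by Lemma 6.3.

By Lemma 6.3 and continuity, for each $k$ we can choose a history of length at least $k$ whose empirical distribution is within $1/k$ of $\rho_k$ and whose posteriors satisfy

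$$V^i_k(\gamma^i_k)\le u^i(\rho_k)+1/k\quad\text{for all }i.$$

Here $V^i_k$ is the value at discount factor $\delta^i_k$. Apply Lemma 6.1 to these histories, obtaining $f$ and $\gamma^i_*$. By Lemma 3.1, $\rho(f)=\rho_*$, and $\rho(f^i,\pi^{-i})=\rho_*$ for every $\pi^{-i}$ in the support of $\gamma^i_*$. So the continuous function $B^i(\pi^{-i})=\max_su^i(s,\pi^{-i})$ is at least $u^i(\rho_*)$ on that support.

Player $i$ could play each pure strategy $m$ times and then keep the one with the best sample mean. Given $\pi^{-i}$, each sample mean has expected absolute error at most $1/(2\sqrt m)$. The strategy he keeps thus falls short of $B^i(\pi^{-i})$ by at most $|S^i|/\sqrt m$ in expectation. Hence

$$V^i_k(\gamma^i_k)\ge\int B^i\,\mathrm d\gamma^i_k-\frac{|S^i|}{\sqrt m}-m|S^i|(1-\delta_k).$$

Letting $k$ and then $m$ tend to infinity gives $\int B^i\,\mathrm d\gamma^i_*\le u^i(\rho_*)$. It follows that $B^i=u^i(\rho_*)$ throughout the support of $\gamma^i_*$. That support contains $f^{-i}$, for every $i$. So $f$ is a Nash equilibrium with outcome $\rho_*$. ∎

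When the priors are comparable to one product measure, a different argument gives explicit bounds. A patient player can try a deviation for a while and then decide at random, in light of what he has seen, whether to keep it. By choosing this randomization well, he can weight the possible results of the trial as the common product measure would.

**Proposition 7.2.** *Suppose that $\lambda^i_h=\lambda_h$ does not depend on $i$.*

*(a) In any game, $\rho_*$ is unstable for $\mathcal B$ if*
$$\Delta(\rho_*)>\sqrt{(1-\delta)\,C\ln C/2}.$$

*(b) Suppose also that each $\lambda_h$ is uniform and that*
$$|g^i(\pi)-g^i(\pi')|\le\ell\,(\inf g^i)\sum_{h\in H^{-i}}d\big(\pi(h),\pi'(h)\big)$$
*for all $i$, $\pi$ and $\pi'$. Then $\rho_*$ is unstable for $\mathcal B$ if*
$$\Delta(\rho_*)>\ell\,C\,|H|\,(1-\delta)/2.$$

*Proof.* By Lemma 6.2, it suffices to bound the Nash gap of a rest point $\rho_*=\rho(\pi_*)$. Take the limits in Lemma 6.3. Since the players share the $\lambda_h$ and the counts, the measures $\lambda^i_*$ are marginals of one product measure on $\Pi$. Let $\bar\pi$ be its mean. Then $\bar\pi$ agrees with $\pi_*$ on the path, so $\rho(\bar\pi)=\rho_*$. No path meets an information set twice, so $u^i(s,\bar\pi^{-i})=u^i(s,\lambda^i_*)$.

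Fix $i$ and $s\in S^i$. Abbreviate $\lambda=\lambda^i_*$, $\gamma=\gamma^i_*$ and $v=u^i(\rho_*)=V^i(\gamma)$. Put $m=\lfloor1/(C(1-\delta^i))\rfloor$ and let $0\le k\le m$, so that $1-(\delta^i)^k\le1/C$.

Let $y$ be the record of $k$ plays of $s$, with laws $P_\lambda$ and $P_\gamma$ under the two beliefs. By Lemma 6.1(c), these laws have the same support, on which

$$\psi(y)=c\,P_\lambda(y)/P_\gamma(y)\in[1/C,1].$$

We can therefore write $\psi(y)=1-(\delta^i)^k+(\delta^i)^kq(y)$ with $q(y)\in[0,1]$.

Consider the policy that plays $s$ for $k$ rounds, and then plays $s$ forever with probability $q(y)$ and $\pi^i_*$ forever otherwise. The strategy $\pi^i_*$ earns $v$ against every profile in the support of $\gamma$. So the value of this policy is

$$v+\sum_yP_\gamma(y)\,\psi(y)\,\big[u^i(s,\gamma|y)-v\big]=v+c\sum_yP_\lambda(y)\big[u^i(s,\gamma|y)-v\big].$$

This cannot exceed $v$. Since $u^i(s,\lambda)=\sum_yP_\lambda(y)\,u^i(s,\lambda|y)$, we obtain

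$$u^i(s,\bar\pi^{-i})-v\ \le\ \sum_yP_\lambda(y)\big[u^i(s,\lambda|y)-u^i(s,\gamma|y)\big]\ \le\ J_k, \tag{7.1}$$

where

$$J_k=\sum_yP_\lambda(y)\,d\big(P_{\lambda|y},P_{\gamma|y}\big)$$

and $P_{\lambda|y}$, $P_{\gamma|y}$ are the laws of the terminal node in one further play of $s$. Inequality (7.1) holds for every $k\le m$.

For (a), we use the chain rule for relative entropy, as Gossner (2011) does for reputation bounds. The relative entropy of $P_\lambda$ with respect to $P_\gamma$ for $m+1$ plays is at most $\ln(1/c)\le\ln C$. By the chain rule and the inequalities of Pinsker and Jensen, $2\sum_{k=0}^mJ_k^2\le\ln C$. So for some $k\le m$,

$$J_k^2\le\frac{\ln C}{2(m+1)}\le\frac{(1-\delta)\,C\ln C}{2}.$$

For (b), $g^i$ is continuous, so $\gamma$ is proportional to $g^i\lambda$. Write $\mu=\lambda|y$. Then $\gamma|y$ is proportional to $g^i\mu$, and for $z$ of positive probability,

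$$P_{\gamma|y}(z)=P_\mu(z)\,\frac{\int g^i\,\mathrm d(\mu|z)}{\int g^i\,\mathrm d\mu}. \tag{7.2}$$

Each factor of $\mu$ is a point mass or a Dirichlet distribution. In the latter case its parameter sum $\alpha_h$ is at least $n_h(y)$, the number of visits to $h$ in $y$. Suppose that $p$ has this Dirichlet distribution and that $\xi$ is an independent Beta$(1,\alpha_h)$ variable. Then $(1-\xi)p+\xi\mathbf 1_a$ has the distribution updated by one observation of $a$, and its expected distance from $p$ is at most $1/(1+\alpha_h)$. Couple $\mu$ and $\mu|z$ in this way. The Lipschitz condition and (7.2) give

$$d\big(P_\mu,P_{\gamma|y}\big)\le\frac\ell2\sum_{h\in H^{-i}}\frac{P_\mu(h\text{ is reached})}{1+n_h(y)}.$$

Now average over $y$, conditioning first on $\pi^{-i}$. If $s$ reaches $h$ with probability $p_h$, then $n_h(y)$ is binomial with parameters $k$ and $p_h$, and

$$\mathbf E\,\frac{p_h}{1+n_h(y)}=\frac{1-(1-p_h)^{k+1}}{k+1}\le\frac1{k+1}.$$

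Thus $J_m\le\ell|H|/(2(m+1))\le\ell C|H|(1-\delta)/2$. ∎

For such priors, the threshold in Proposition 7.1(b) is explicit. If $\Delta_0$ is the smallest positive Nash gap of a self-confirming outcome, it is enough that $(1-\delta)\,C\ln C<2\Delta_0^2$.

**Proposition 7.3.** *For any discount factors and any priors as in Section 6.1, every Nash profile $\pi_*$ is locally stable for $\mathcal B$.*

*Proof.* At date $t$, let the script mix $\pi_*(h)$ with the uniform distribution at each $h$, giving the latter weight $t^{-1/L}$. Every node is reached at date $t$ with probability at least $\phi_0|A|^{-L}/t$, independently across dates, and so is reached infinitely often almost surely. By the strong law for martingales, $f_t\to\pi_*$. By Lemma 6.1, $\gamma^i_t$ converges to the point mass at $\pi^{-i}_*$. At that belief $\pi^i_*$ maximizes $Q^i$, so by continuity the losses vanish. Apply Lemma 3.4. ∎

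It remains to show that the two orders in Proposition 7.2 cannot be improved.

*Example 7.1.* There are four players with common discount factor $\delta$. Players 3 and 4 have constant payoffs, and payoffs below are listed for players 1 and 2.

Player 3 secretly chooses Live, with probability $p$, or Dead. Player 1 then chooses In or Out, and after Out so does player 2. If both stay Out, player 4, at a single information set, chooses $(1,1)$ with probability $v$ or $(0,0)$. If someone goes In after Dead, payoffs are $(\frac12,\frac12)$. If someone goes In after Live, player 3 moves at a single information set $h$, choosing $(1,0)$ with probability $q$ or $(0,1)$.

Let $\rho_{p,v}$ be the outcome in which both stay Out. Entry pays player 1 $\frac12+p(q-\frac12)$ and pays player 2 $\frac12-p(q-\frac12)$. Hence $\Delta(\rho_{p,v})=\frac12-v$ for $v\le\frac12$.

All priors are uniform, except that those of players 1 and 2 have densities proportional to $g(q)$ and $g(1-q)$. The script first visits $h$ exactly $2n$ times, taking each action there $n$ times, and then induces $\rho_{p,v}$ forever. Almost surely, player 1's beliefs converge to a limit that is correct on the path and has density proportional to $g(q)q^n(1-q)^n$ at $h$. Player 2's position is symmetric. By continuity and Lemma 3.4, $\rho_{p,v}$ is locally stable if staying Out forever is optimal at these limit beliefs.

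Let $m_0$ be the expected payoff of In at the limit beliefs. Suppose that, after any further observations, the change in this expectation caused by one more entry has conditional variance at most $\sigma^2$. We claim that staying Out is optimal if

$$v-m_0\ge\sigma/\sqrt{1-\delta}. \tag{7.3}$$

To see this, write the current expectation as $m_0+w$, so that $w$ is a martingale starting at $0$. Put $W(w)=K(\max\{w,0\})^2$, with $K=1/(2\sigma\sqrt{1-\delta})$. An entry changes $w$ to $w'$, with $\mathbf EW(w')\le W(w)+K\sigma^2$. Also $w-(1-\delta)W(w)\le1/(4K(1-\delta))$. Both $K\sigma^2$ and $1/(4K(1-\delta))$ equal $\sigma/(2\sqrt{1-\delta})$, so (7.3) implies

$$(m_0+w-v)+\delta\,\mathbf EW(w')\le W(w).$$

A round of Out gains nothing over $v$ and leaves $w$ unchanged, and $\delta W\le W$. Iterating, the expected discounted gain of any policy over $v$ is at most $W(0)=0$. This proves the claim.

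*Lipschitz priors.* Take $g(q)=2-q$ and $n=0$, so that $m_0=\frac12-p/18$. An entry changes the expectation with probability at most $p$, and by at most $p$, so we may take $\sigma^2=p^3$. With $v=\frac12-p/36$ and $p=(1-\delta)/36^2$, condition (7.3) holds. So for every $\delta<1$ there is a locally stable outcome with Nash gap $(1-\delta)/36^3$.

*Bounded densities.* Take $g(q)=2$ for $q<\frac12$ and $g(q)=1$ otherwise, and let $p=1$. Let $\chi_n$ be the mean of $|q-\frac12|$ under Beta$(n+1,n+1)$. By the normal approximation, $\chi_n\ge c_1/\sqrt n$ for some constant $c_1>0$ and all $n\ge1$. Here $m_0=\frac12-\chi_n/3$, and we put $v=\frac12-\chi_n/6$.

Any later posterior has density between $\frac12$ and $2$ with respect to a Beta distribution whose parameters sum to at least $2n$. If that Beta distribution has mean $\bar q$, the posterior has variance at most $\bar q(1-\bar q)/n$, and its mean $m$ satisfies $m\ge\bar q/2$ and $1-m\ge(1-\bar q)/2$. One observation moves $m$ by the variance divided by $m$ or by $1-m$. We may therefore take $\sigma=2/n$.

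Condition (7.3) now holds for $n=\lceil144/(c_1^2(1-\delta))\rceil$. The resulting locally stable outcome has Nash gap $\chi_n/6\ge c_2\sqrt{1-\delta}$, where $c_2>0$ does not depend on $\delta$.

In both cases the game and the priors are fixed as $\delta$ varies. In particular, Proposition 7.1(b) fails without genericity.

## 8. Concluding remark

These results do not say that players learn how their rivals behave off the path. Once experimentation stops, all of them may be wrong about it. What they acquire is a shared record from which a single off-path conjecture can be built, and that conjecture supports the observed outcome as a Nash equilibrium. The proofs therefore rely on everyone's seeing the same terminal nodes and knowing the distribution of Nature's move. Under those assumptions, which FK also make, the case for Nash outcomes in generic games needs neither infinite experimentation nor unlimited patience.

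## References

Aumann, R., and A. Brandenburger (1995), "Epistemic conditions for Nash equilibrium," *Econometrica*, Vol. 63, 1161–1180.

Diaconis, P., and D. Freedman (1990), "On the uniform consistency of Bayes estimates for multinomial probabilities," *The Annals of Statistics*, Vol. 18, 1317–1327.

Easley, D., and N. Kiefer (1988), "Controlling a stochastic process with unknown parameters," *Econometrica*, Vol. 56, 1045–1064.

Esponda, I., and D. Pouzo (2016), "Berk–Nash equilibrium: A framework for modeling agents with misspecified models," *Econometrica*, Vol. 84, 1093–1130.

Fudenberg, D., and K. He (2026a), "Patient learning in endogenous environments," arXiv:2611.37896.

Fudenberg, D., and K. He (2026b), "Off-path experimentation and equilibrium selection," arXiv:2612.39646.

Fudenberg, D., and D. Kreps (1993), "Learning mixed equilibria," *Games and Economic Behavior*, Vol. 5, 320–367.

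Fudenberg, D., and D. Kreps (1994), "Learning in extensive-form games, II: Experimentation and Nash equilibrium," mimeo, June.

Fudenberg, D., and D. Kreps (1995), "Learning in extensive-form games, I: Self-confirming equilibria," *Games and Economic Behavior*, Vol. 8, 20–55.

Fudenberg, D., and D. Levine (1993a), "Self-confirming equilibrium," *Econometrica*, Vol. 61, 523–546.

Fudenberg, D., and D. Levine (1993b), "Steady state learning and Nash equilibrium," *Econometrica*, Vol. 61, 547–574.

Gossner, O. (2011), "Simple bounds on the value of a reputation," *Econometrica*, Vol. 79, 1627–1641.

Govindan, S., and R. Wilson (2001), "Direct proofs of generic finiteness of Nash equilibrium outcomes," *Econometrica*, Vol. 69, 765–769.

Kalai, E., and E. Lehrer (1993), "Rational learning leads to Nash equilibrium," *Econometrica*, Vol. 61, 1019–1045.

Kreps, D., and R. Wilson (1982), "Sequential equilibria," *Econometrica*, Vol. 50, 863–894.

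Rothschild, M. (1974), "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, Vol. 9, 185–202.
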